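# Which Frames Admit Semismooth Newton Methods in Weighted ℓ¹-Regularization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Semismooth Newton methods for weighted ℓ¹-regularization rest on the Newton differentiability of the shrinkage operator of an orthonormal basis. We ask for which frames this property survives when the penalty acts on the frame coefficients. For frames whose elements are bounded away from zero and whose Gram matrix is bounded on ℓ¹, we prove that three statements are equivalent. First, for every weight bounded away from zero, the shrinkage operator has a generalized derivative valid on the whole space. Second, for every such weight, all its values have finitely many nonzero coefficients. Third, the frame is *finitary*, a condition on supports which involves no weights.

For finitary frames, the semismooth Newton method converges locally quadratically under the usual smoothness and invertibility assumptions. Riesz bases and the one-level undecimated Haar frame are finitary. Undecimated Daubechies frames with two or more vanishing moments and Gaussian Gabor frames are not. We also give an example with constant weights in which Newton's method cycles arbitrarily close to the minimizer.

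**Keywords:** Sparsity Regularization, Frames, Newton Differentiability, Semismooth Newton Method, Baire Category.

## 1 Introduction

We study the problem

$$\min_{u\in\mathcal H}\ F(u)+\sum_{k\in\Lambda}\omega_k|\langle u,\varphi_k\rangle|, \tag{1}$$

where $\mathcal H$ is a real separable Hilbert space, $F$ is smooth, $\inf_k\omega_k>0$, and $\{\varphi_k\}_{k\in\Lambda}$ is a frame of $\mathcal H$. With $F(u)=\frac12\|K(u)-f^\delta\|^2$, this is sparsity regularization of the equation $K(u)=f$, see [6, 7].

For orthonormal bases the theory is well developed. Griesse and Lorenz [8] showed that all minimizers are finitely supported and that soft shrinkage is Newton differentiable. They derived a locally superlinear active set method for linear $K$. Maass and Muoi [13] treated general $F$ and quasi-Newton methods, and Hans and Raasch [10] gave a globally convergent variant. Newton differentiability from a space into itself is unusual in infinite dimensions, where one normally needs a gap between two norms, as in [3].

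Our starting point is the remark on the first page of [13] that its results carry over to frames. If one penalizes synthesis coefficients, as in [15], the problem can be posed in $\ell^2$ with its standard basis. Problem (1), however, penalizes the coefficients $\langle u,\varphi_k\rangle$. For a redundant frame, shrinking these one by one gives the proximal map of a different functional [11]. In finite dimensions and with finitely many frame elements, the solutions of (1) for quadratic $F$ depend piecewise affinely on the data [18]. For infinite redundant frames, we know of no result on the Newton differentiability of the proximal map.

In this paper, we determine when the remark is correct for (1). We call a frame finitary if the support of every nonzero summable sequence of frame coefficients contains the support of a nonzero finite one. For such frames we prove Newton differentiability for every weight. We also prove local convergence of the Newton and quasi-Newton methods under an invertibility assumption on $F''$.

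The main result is the converse. If a localized frame (Definition 2.2) is not finitary, then for some weight no generalized derivative of any form is valid on all of $\mathcal H$. Thus, for localized frames, the two properties found in [8], sparsity and Newton differentiability, hold for all weights together or not at all. The bad weight comes from a category argument and may be unbounded. For Gaussian Gabor frames, a generic weight in a fixed bounded box is bad.

Section 2 fixes the notation, and Section 3 treats finitary frames. Section 4 studies the curvature of the penalty, which leads to the characterization in Section 5. Specific frames are examined in Section 6, and Section 7 contains the example with cycles.

## 2 Auxiliary results

We write $u_k:=\langle u,\varphi_k\rangle$ and $\operatorname{supp}u:=\{k:u_k\ne0\}$. The index set $\Lambda$ is countable, and the frame property says that $(\sum_k u_k^2)^{1/2}$ is an equivalent norm on $\mathcal H$. A *weight* is a sequence $w=\{\omega_k\}$ with $\inf_k\omega_k>0$. The functional

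$$\Phi_w(u):=\sum_k\omega_k|u_k|$$

is convex, positively homogeneous and weakly lower semicontinuous, and it dominates a multiple of $\|u\|$. Let $\Phi_1$ correspond to $\omega_k\equiv1$. We denote by $\mathcal H^1$ the domain of $\Phi_1$, normed by $\Phi_1$, and by $\mathcal H^0$ the space of vectors with finite support.

**Definition 2.1** *The shrinkage operator of the frame is $\mathbb S_w:=(I+\partial\Phi_w)^{-1}$. That is, $\mathbb S_w(z)$ is the minimizer in*

$$\Psi_w(z):=\min_v\ \tfrac12\|v-z\|^2+\Phi_w(v).$$

Both $\mathbb S_w$ and $I-\mathbb S_w=\nabla\Psi_w$ are nonexpansive. As in [13], every minimizer of (1) solves

$$D(u):=u-\mathbb S_{\beta w}(u-\beta F'(u))=0\qquad(\beta>0). \tag{2}$$

**Definition 2.2** *The frame is* finitary *if for every $u\in\mathcal H^1\setminus\{0\}$ there is $h\in\mathcal H^0\setminus\{0\}$ with $\operatorname{supp}h\subset\operatorname{supp}u$. It is* localized *if $\inf_k\|\varphi_k\|>0$ and*

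$$\gamma:=\sup_k\ \|\varphi_k\|^{-2}\sum_j|\langle\varphi_k,\varphi_j\rangle|<\infty .$$

The first name is borrowed from matroid theory. The second notion is a weak form of localization in the sense of [9].

Put $Z_w:=\partial\Phi_w(0)$. Then $\xi\in\partial\Phi_w(u)$ if and only if $\xi\in Z_w$ and $\langle\xi,u\rangle=\Phi_w(u)$. For $\xi\in Z_w$, these $u$ form a closed convex cone $\mathcal K_w(\xi)$. If $\xi\in\partial\Phi_w(u)$, the Hahn–Banach theorem in weighted $\ell^1$ gives a *multiplier* $\eta=\{\eta_k\}$ with

$$|\eta_k|\le\omega_k,\qquad \eta_ku_k=\omega_k|u_k|,\qquad \langle\xi,v\rangle=\sum_k\eta_kv_k\quad(v\in\operatorname{dom}\Phi_w). \tag{3}$$

**Definition 2.3** *$\mathbb S_w$ is* Newton differentiable on $\mathcal H$ *if there is a map $\chi:\mathcal H\to L(\mathcal H)$ such that, for every $z$,*

$$\|\mathbb S_w(y)-\mathbb S_w(z)-\chi(y)(y-z)\|=o(\|y-z\|)\quad\text{as }y\to z .$$

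One $\chi$ must serve for all $z$, as it does in [8, 13]. If $\chi$ may depend on $z$, every Lipschitz map qualifies [2], but such a $\chi$ requires knowledge of the solution.

Let $\Omega_w$ be the set of points where $\mathbb S_w$ is Gâteaux differentiable.

**Lemma 2.1** *For each $h\in\mathcal H$, there is a dense set of $x$ such that $x+th\in\Omega_w$ for almost all $t$. In particular, $\Omega_w$ is dense. For $y\in\Omega_w$, the operator $J=\mathbb S_w'(y)$ is self-adjoint, $\|J\|\le1$, and $\langle Jh,h-Jh\rangle\ge0$ for all $h$.*

*Proof.* By Phelps' theorem [14], a Lipschitz map between separable Hilbert spaces is Gâteaux differentiable outside a Borel set that is null for every nondegenerate Gaussian measure. Such a measure has full support, and its translates are of the same kind. Fubini's theorem gives the first claim. The rest holds because $\mathbb S_w$ is a firmly nonexpansive gradient. ∎

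**Lemma 2.2** *If $\mathbb S_w$ is Newton differentiable on $\mathcal H$, then for every $z$*

$$\|\mathbb S_w(y)-\mathbb S_w(z)-\mathbb S_w'(y)(y-z)\|=o(\|y-z\|)\quad\text{as }y\to z,\ y\in\Omega_w. \tag{4}$$

*Proof.* Let $h=y-z$. Newton differentiability at $y$ gives $\chi(y+sh)h\to\mathbb S_w'(y)h$ as $s\to0$. Write the estimate of Definition 2.3 at $z$ for the point $y+sh$, and let $s\to0$. ∎

We call $\mathbb S_w$ *semismooth* if (4) holds for every $z$. This property does not involve a choice of $\chi$.

## 3 Semismooth Newton and quasi-Newton methods

In this section, the frame need not be localized. We fix a weight that satisfies the following condition.

**Assumption 3.1** *The support of each nonzero value of $\mathbb S_w$ contains the support of a nonzero element of $\mathcal H^0$.*

This holds for every weight if the frame is finitary. It also holds if $\mathbb S_w$ takes its values in $\mathcal H^0$. The range of $\mathbb S_w$ is the union of the cones $\mathcal K_w(\xi)$, so the assumption is unchanged when $w$ is replaced by $\beta w$.

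The next lemma uses vectors of minimal support, as in [16].

**Lemma 3.1** *Under Assumption 3.1, each $\xi^*\in Z_w$ has a neighborhood $U$ and a finite set $\mathbb A\subset\Lambda$ such that $\operatorname{supp}u\subset\mathbb A$ for all $u\in\mathcal K_w(\xi)$ and $\xi\in U\cap Z_w$.*

*Proof.* The set $B(\xi)=\{u\in\mathcal K_w(\xi):\langle\xi,u\rangle=1\}$ is convex and weakly compact, and it generates $\mathcal K_w(\xi)$. Let $c$ be an extreme point of $B(\xi)$, and let $h\in\mathcal H^0\setminus\{0\}$ have $\operatorname{supp}h\subset\operatorname{supp}c$. For small $t$,

$$\Phi_w(c+th)+\Phi_w(c-th)=2\Phi_w(c)=2\langle\xi,c\rangle .$$

Hence $c\pm th\in\mathcal K_w(\xi)$, and extremality shows that $h$ is parallel to $c$. In particular, $c\in\mathcal H^0$. By the Krein–Milman theorem, it suffices to show that only finitely many extreme points occur for $\xi$ near $\xi^*$.

Otherwise, there are $\xi^n\to\xi^*$ and pairwise nonparallel extreme points $c^n$ of $B(\xi^n)$. Since $\Phi_w(c^n)=1$, we may assume $c^n\rightharpoonup u$. Then $\langle\xi^*,u\rangle=1\ge\Phi_w(u)$, so $u$ is a nonzero element of $\mathcal K_w(\xi^*)$. Choose $h\in\mathcal H^0\setminus\{0\}$ with $\operatorname{supp}h\subset\operatorname{supp}u$. For large $n$, we have $\operatorname{supp}h\subset\operatorname{supp}c^n$. All these $c^n$ are parallel to $h$, a contradiction. ∎

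For $u\in\mathcal H^0$, the space $V(u):=\{h:\operatorname{supp}h\subset\operatorname{supp}u\}$ is finite dimensional. Let $G_w(z)$ be the orthogonal projection onto $V(\mathbb S_w(z))$. For an orthonormal basis, this is the derivative used in [8, 13].

**Theorem 3.1** *Under Assumption 3.1, $\mathbb S_w$ takes its values in $\mathcal H^0$. Each $z^*$ has a neighborhood on which $G_w$ takes finitely many values and*

$$\mathbb S_w(z)-\mathbb S_w(z^*)=G_w(z)(z-z^*). \tag{5}$$

*In particular, $\mathbb S_w$ is Newton differentiable on $\mathcal H$.*

*Proof.* Put $u=\mathbb S_w(z)$ and $u^*=\mathbb S_w(z^*)$. By Lemma 3.1, the support of $u$ stays in a fixed finite set for $z$ near $z^*$. So only finitely many sign patterns $\{\operatorname{sgn}u_k\}$ occur. We shrink the neighborhood until each of them occurs arbitrarily close to $z^*$.

By (3), $\langle z-u,h\rangle=\sum_k\omega_k\operatorname{sgn}(u_k)h_k$ for $h\in V(u)$. Thus the pattern determines $V(u)$, the projection $G=G_w(z)$, and the vector $G(z-u)$. Passing to the limit $z^*$ with the pattern fixed gives $u^*\in V(u)$ and $G(z-u)=G(z^*-u^*)$. Hence $G(z-z^*)=G(u-u^*)=u-u^*$. ∎

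Let $C^n$ approximate $F''(u^n)$, and put $G^n=G_{\beta w}(u^n-\beta F'(u^n))$. The iteration of [13] becomes

$$u^{n+1}=u^n-\big(I-G^n+\beta G^nC^n\big)^{-1}D(u^n). \tag{6}$$

It requires one evaluation of $\mathbb S_{\beta w}$ and one linear system on the finite dimensional range of $G^n$. For a redundant frame, the evaluation is itself a convex problem.

**Theorem 3.2** *Let Assumption 3.1 hold and let $D(u^*)=0$. Suppose that $F''$ exists and is Lipschitz continuous near $u^*$, and that the compression of $F''(u^*)$ to each space $V(u)$, $u\in\mathcal H^0$, is invertible. Then there are $\rho,c>0$ such that, if $\|u^n-u^*\|\le\rho$ and $\|C^n-F''(u^*)\|\le\rho$, step (6) is well defined and*

$$\|u^{n+1}-u^*\|\le c\,\big(\|u^n-u^*\|+\|C^n-F''(u^*)\|\big)\|u^n-u^*\| .$$

*Thus the method converges locally quadratically for $C^n=F''(u^n)$, and locally linearly if $\sup_n\|C^n-F''(u^*)\|$ is small enough.*

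*Proof.* Only finitely many projections $G$ occur near $u^*$. For each of them, $I-G+\beta GF''(u^*)$ is block triangular and invertible. So the inverses in (6) are uniformly bounded for small $\rho$. By (5),

$$(I-G^n+\beta G^nC^n)(u^{n+1}-u^*)=\beta G^n\big(C^n(u^n-u^*)-F'(u^n)+F'(u^*)\big).$$

Taylor's formula completes the proof. ∎

## 4 Curvature and sharp minima

We now prepare the converse. In Theorem 3.1, the derivatives of $\mathbb S_w$ are projections. With infinitely many terms in $\Phi_w$, we cannot take this for granted, since the kinks might add up to a smooth curvature. We show that such curvature is unstable under changes of the weight. The model for this step is Zamfirescu's theorem that most convex surfaces have zero curvature almost everywhere [19]. We then show that, without curvature, semismoothness forces minima to be sharp.

**Definition 4.1** *Let $\mathcal B$ be an open ball, and let $h,d\in\mathcal H$ satisfy $\|h\|\le1$ and $q:=\langle d,h-d\rangle>0$. Put $\epsilon:=q^2/36$. Then $\mathcal N(\mathcal B,h,d)$ is the set of weights $w$ with*

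$$\|\mathbb S_w(x+th)-\mathbb S_w(x)-td\|\le\epsilon|t|\quad\text{whenever }x,\ x+th\in\mathcal B. \tag{7}$$

Note that $\|d\|\le1$ and $q\le1/4$. We fix a countable dense set $\mathcal Q\subset\mathcal H$. The triple $(\mathcal B,h,d)$ is called *rational* if $h$, $d$ and the center of $\mathcal B$ lie in $\mathcal Q$ and the radius is rational.

**Lemma 4.1** *Let $\mathbb S_w$ be semismooth. If $\mathbb S_w'(y)$ is not an orthogonal projection for some $y\in\Omega_w$, then $w\in\mathcal N(\mathcal B,h,d)$ for some rational triple.*

*Proof.* Let $J=\mathbb S_w'(y)$. By Lemma 2.1, $J-J^2$ is a nonzero positive operator. So $\langle Jh,h-Jh\rangle>0$ for some $h\in\mathcal Q$ with $\|h\|\le1$. Choose $d\in\mathcal Q$ so close to $Jh$ that $q>0$ and $\|d-Jh\|\le\epsilon/2$.

Let $s>0$, and let $x\in\Omega_w$ satisfy $\|x-y-sh\|<\epsilon s/8$. In the list

$$s\,\mathbb S_w'(x)h,\quad \mathbb S_w'(x)(x-y),\quad \mathbb S_w(x)-\mathbb S_w(y),\quad \mathbb S_w(y+sh)-\mathbb S_w(y),\quad sJh,$$

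consecutive vectors differ by at most $\epsilon s/8$, $o(s)$, $\epsilon s/8$ and $o(s)$, uniformly in $x$. The second bound is (4) at $y$.

For small $s$, we therefore have $\|\mathbb S_w'(x)h-d\|\le\epsilon$ at all points of $\Omega_w$ in a ball. Integration along the lines of Lemma 2.1 and continuity give (7) on this ball, hence on a smaller rational one. ∎

**Lemma 4.2** *Let $w\in\mathcal N(\mathcal B,h,d)$. Then there are weights $w^n\notin\mathcal N(\mathcal B,h,d)$ with $w\le w^n\le3w$ and $w^n\to w$ coordinatewise.*

*Proof.* Let $z^t=z+th$ run through an open segment in $\mathcal B$. Put $u^t=\mathbb S_w(z^t)$ and $\xi^t=z^t-u^t$, and choose multipliers $\eta^t$ as in (3). The pairs $(t,\eta^t)$ form an uncountable subset of the separable metric space $\mathbb R\times\prod_k[-\omega_k,\omega_k]$, so one of them is not isolated. After shifting $t$, there are $\delta_n\to0$, $\delta_n\ne0$, with $\eta^{\delta_n}\to\eta^0$ coordinatewise.

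Write $\delta=\delta_n$, $a=\eta^\delta-\eta^0$ and $\nu=\xi^\delta-\xi^0$, and define

$$\omega^n_k:=\omega_k+|a_k| .$$

Then $w\le w^n\le3w$ and $w^n\to w$. By (3), $\Phi_{w^n}(v)\ge\Phi_w(v)+|\langle\nu,v\rangle|$ for all $v$.

We have $\|\nu\|\le|\delta|$ and $\|u^\delta-u^0\|\le|\delta|$. Moreover, (3) gives $a_ku^0_k\le0$ and $a_ku^\delta_k\ge0$. Hence

$$\sum_k|a_k||u^0_k|=-\langle\nu,u^0\rangle\le\langle\nu,u^\delta-u^0\rangle\le\delta^2. \tag{8}$$

Consider $g(t):=\Psi_{w^n}(z^t)-\Psi_w(z^t)$. Testing with $u^0$ gives $g(0)\le\delta^2$. By strong convexity,

$$g(t)\ge\min_v\big(\tfrac12\|v-u^t\|^2+|\langle\nu,v\rangle|\big)\ge|\langle\nu,u^t\rangle|-\tfrac12\delta^2 .$$

From (7), we have $\|\nu-\delta(h-d)\|\le\epsilon|\delta|$ and $\|u^t-u^0-td\|\le\epsilon|t|$. So $|\langle\nu,u^t-u^0\rangle|\ge(q-2\epsilon)|\delta t|$, and (8) yields

$$g(t)\ge(q-2\epsilon)|\delta t|-\tfrac32\delta^2 .$$

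Take $t=6|\delta|/q$, with $n$ so large that $z^{\pm t}\in\mathcal B$. Then

$$g(t)+g(-t)-2g(0)\ge(7-2q/3)\,\delta^2>6\delta^2 .$$

If $w^n$ also satisfied (7), then $g'(t)=\langle\mathbb S_w(z^t)-\mathbb S_{w^n}(z^t),h\rangle$ would be $2\epsilon$-Lipschitz. The second difference would then be at most $2\epsilon t^2=2\delta^2$, a contradiction. ∎

For a fixed vector $\ell\ne0$, we put

$$L:=\{v:\langle\ell,v\rangle=1\},\qquad m(w):=\inf_L\Phi_w,\qquad m_0(w):=\inf_{L\cap\mathcal H^0}\Phi_w,$$

with $\inf\emptyset=\infty$. If $m(w)<\infty$, the minimizers on $L$ form a nonempty, bounded, closed, convex set $M_w$. In this case $m(w)\ell\in Z_w$ and $\mathcal K_w(m(w)\ell)=\mathbb R_+M_w$.

For $c>0$, let $\mathcal S_c$ be the set of weights with $m(w)<\infty$ and

$$\Phi_w(v)\ge m(w)+c\operatorname{dist}(v,M_w)\quad\text{for all }v\in L. \tag{9}$$

This says that $M_w$ is a set of weak sharp minima in the sense of [1].

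**Lemma 4.3** *Let $\mathbb S_w$ be semismooth and $m(w)<\infty$. If $\mathbb S_w'(y)$ is an orthogonal projection for every $y\in\Omega_w$, then $w\in\mathcal S_c$ for some $c>0$.*

*Proof.* Put $\xi^0=m(w)\ell$ and $\mathcal K=\mathcal K_w(\xi^0)$. Then $\mathbb S_w(\xi^0)=0$. We use (4) at $\xi^0$ and apply the projection $\mathbb S_w'(y)$ to the remainder. This gives $r>0$ such that

$$\|\mathbb S_w'(y)\,(y-\mathbb S_w(y)-\xi^0)\|\le\tfrac12\|y-\xi^0\|\quad\text{for }y\in\Omega_w,\ \|y-\xi^0\|<r. \tag{10}$$

*Step 1. If $\xi\in\partial\Phi_w(u)$ and $\|\xi-\xi^0\|<r$, then $u\in\mathcal K$.*

Let $\psi=\Phi_w-\langle\xi^0,\cdot\rangle$. For $\lambda>0$, put

$$x^\lambda=(I+\lambda\partial\psi)^{-1}u,\qquad \nu^\lambda=(u-x^\lambda)/\lambda\in\partial\psi(x^\lambda).$$

Resolvents are nonexpansive, and

$$u=(I+\lambda\partial\psi)^{-1}\big(u+\lambda(\xi-\xi^0)\big),\qquad x^\lambda=(I+\mu\partial\psi)^{-1}\big(u+(\mu-\lambda)\nu^\lambda\big).$$

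Hence $\rho:=\sup_\lambda\|\nu^\lambda\|<r$, and $\lambda\mapsto x^\lambda$ is Lipschitz on $[0,\infty)$ with $x^0=u$.

Fix $\lambda>0$ at which the derivatives $\dot x$ and $\dot\nu$ exist. Then $\dot x+\lambda\dot\nu+\nu^\lambda=0$. For $\tau>0$, put $z^\mu=\tau x^\mu+\xi^0+\nu^\mu$. By homogeneity, $\mathbb S_w(z^\mu)=\tau x^\mu$. We take $\tau$ so small that $\|z^\lambda-\xi^0\|<r$.

Choose $y^n\in\Omega_w$ within $n^{-2}$ of $z^{\lambda+1/n}$, and let $J_n=\mathbb S_w'(y^n)$. Then (4) at $z^\lambda$ gives

$$\tau(I-J_n)\dot x-J_n\dot\nu\to0 .$$

The two terms are orthogonal, so both tend to zero. Therefore $J_n\nu^\lambda=-J_n\dot x-\lambda J_n\dot\nu\to-\dot x$. Since $y^n-\mathbb S_w(y^n)-\xi^0\to\nu^\lambda$, (10) yields

$$\|\dot x\|\le\tfrac12\|\tau x^\lambda+\nu^\lambda\| .$$

Letting $\tau\to0$, we get $\|\dot x\|\le\rho/2$ for almost all $\lambda$. Integration gives $\|\nu^\lambda\|\le\rho/2$ for all $\lambda$. Thus $\rho=0$, so $0\in\partial\psi(u)$ and $u\in\mathcal K$.

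*Step 2. Sharpness.* Let $h$ lie in the polar cone of $\mathcal K$, with $\|h\|<r$. Put $u=\mathbb S_w(\xi^0+h)$ and $\xi=\xi^0+h-u$. Then $\|\xi-\xi^0\|\le\|h\|$, so $u\in\mathcal K$ by Step 1. Consequently $\langle\xi-\xi^0,u\rangle=0$, that is, $\|u\|^2=\langle h,u\rangle\le0$. Hence $\xi^0+h\in Z_w$. Taking the supremum over such $h$ gives

$$\Phi_w(v)-\langle\xi^0,v\rangle\ge r\operatorname{dist}(v,\mathcal K)\quad\text{for all }v .$$

For $v\in L$, $b\in M_w$ and $t\ge0$, we have $1-t=\langle\ell,v-tb\rangle$. So $\|v-b\|\le(1+\|\ell\|\|b\|)\|v-tb\|$. Since $M_w$ is bounded, (9) follows. ∎

## 5 Characterization of the frames

We first show that a frame which is not finitary has a weight for which the finitely supported vectors stay away from optimality.

**Lemma 5.1** *Let the frame be not finitary. Then there are $\ell\ne0$ and a weight $w^0\ge1$ such that $m(w^0)<m_0(w^0)$ and $\operatorname{dom}\Phi_{w^0}$ is dense in $\mathcal H^1$. If $\mathcal H^0$ is not dense in $\mathcal H^1$, we can take $w^0\equiv1$.*

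*Proof.* Suppose first that $\mathcal H^0$ is not dense in $\mathcal H^1$. Coordinatewise convergence together with convergence of the norms implies convergence in $\ell^1$. Hence some $u$ with $\Phi_1(u)=1$ lies outside the $\mathcal H$-closure of $\{v\in\mathcal H^0:\Phi_1(v)\le1\}$. By separation, there are $\ell$ and $\theta\in(0,1)$ with $\langle\ell,u\rangle=1$ and $\langle\ell,v\rangle\le\theta\Phi_1(v)$ on $\mathcal H^0$. For $w^0\equiv1$, we get $m(w^0)\le1<1/\theta\le m_0(w^0)$.

Now let $\mathcal H^0$ be dense. Then the density condition holds for every weight. Take $u\in\mathcal H^1\setminus\{0\}$ whose support $S$ contains the support of no nonzero element of $\mathcal H^0$, and put $\ell=u/\|u\|^2$. The map $v\mapsto\{v_k\}_{k\notin S}$ is injective from $\mathcal H^0$ into the space of finite sequences. By linear algebra, there are numbers $t_k$ with

$$\langle\ell,v\rangle=\sum_{k\notin S}t_kv_k\quad\text{for }v\in\mathcal H^0 .$$

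Set $\omega^0_k=1$ on $S$, and $\omega^0_k=1+2\Phi_1(u)|t_k|$ elsewhere. Then $m(w^0)\le\Phi_1(u)$ and $m_0(w^0)\ge2\Phi_1(u)$. ∎

**Theorem 5.1** *Let the frame be localized and not finitary. Then there is a weight $w$ for which $\mathbb S_w$ is not semismooth. If $\mathcal H^0=\{0\}$, this holds for all $w\in[1,\gamma+3)^\Lambda$ outside a set that is meager in the product topology.*

*Proof.* *Step 1. A Baire space of weights.* Take $\ell$ and $w^0$ from Lemma 5.1, and put $\mathcal D=\operatorname{dom}\Phi_{w^0}$. The product

$$\mathcal W:=\prod_k\big[1,(\gamma+3)\omega^0_k\big)$$

is completely metrizable. We define

$$\mathcal W_0:=\{w\in\mathcal W:\inf_k\omega_k/\omega_k^0>0\},$$

$$\mathcal O:=\{w\in\mathcal W:\ \omega_k=\omega^0_k\text{ for all but finitely many }k,\ \ m(w)<m_0(w)\}.$$

Then $w^0\in\mathcal O\subset\mathcal W_0$. Let $\mathcal Y$ be the closure of $\mathcal O$ in $\mathcal W$.

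By Lemmas 4.1 and 4.3, every $w\in\mathcal Y$ with semismooth $\mathbb S_w$ lies in some $\mathcal N(\mathcal B,h,d)$ with a rational triple, or in some $\mathcal S_{1/j}$, $j\in\mathbb N$. We shall show that the trace of each of these countably many sets on $\mathcal Y$ is nowhere dense in $\mathcal Y$. Baire's theorem then gives the first claim. If $\mathcal H^0=\{0\}$, then $w^0\equiv1$ and $m_0\equiv\infty$. So $\mathcal Y=\mathcal W$, and the second claim follows as well.

Below, $U$ is a basic open set of $\mathcal W$ that meets $\mathcal Y$. It restricts the coordinates in a finite set $\Lambda_0$ to intervals and leaves the others free.

*Step 2. Passing to limits.* Let $w^n\to w$ in $\mathcal W$. By dominated convergence, $\Phi_{w^n}(v)\to\Phi_w(v)$ for $v\in\mathcal D$. By Fatou's lemma, $\Phi_w(v)\le\liminf\Phi_{w^n}(v^n)$ whenever $v^n\rightharpoonup v$.

If $w\in\mathcal W_0$, then $\operatorname{dom}\Phi_w=\mathcal D$, and these two facts have the following consequences:

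- $m(w^n)\to m(w)$;
- any sequence $b^n\in M_{w^n}$ is bounded, and its weak cluster points lie in $M_w$;
- $\mathbb S_{w^n}(z)\rightharpoonup\mathbb S_w(z)$ for every $z$.

Therefore, (7) and (9) pass from $w^n$ to any limit $w\in\mathcal W_0$.

*Step 3. The sets $\mathcal N=\mathcal N(\mathcal B,h,d)$.* Suppose that $\mathcal N\cap\mathcal Y$ is dense in $U\cap\mathcal Y$. By Step 2, $U\cap\mathcal Y\cap\mathcal W_0\subset\mathcal N$. Take $w\in U\cap\mathcal O$ and the weights $w^n\notin\mathcal N$ of Lemma 4.2.

For large $n$, we have $w^n\in U\cap\mathcal W_0$ and $m(w^n)<m_0(w)$. Every $w'$ with $w\le w'\le w^n$ then satisfies

$$m(w')\le m(w^n)<m_0(w)\le m_0(w').$$

So the weights that agree with $w^n$ on a finite set and with $w$ elsewhere belong to $\mathcal O$. It follows that $w^n\in\mathcal Y$, and hence $w^n\in\mathcal N$. This is a contradiction.

*Step 4. The sets $\mathcal S_c$.* Suppose that $\mathcal S_c\cap\mathcal Y$ is dense in $U\cap\mathcal Y$. By Step 2, $U\cap\mathcal O\subset\mathcal S_c$. Let $w\in U\cap\mathcal O$. Let $w'\in\mathcal W$ differ from $w$ in one coordinate $k\notin\Lambda_0$, by at most $c/(2\|\varphi_k\|)$. For $v\in L\cap\mathcal D$ with nearest point $b\in M_w$, (9) gives

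$$\Phi_{w'}(v)-m(w')\ge\Phi_{w'}(v)-\Phi_{w'}(b)\ge\Phi_w(v)-m(w)-\tfrac c2\|v-b\|\ge\tfrac12\big(\Phi_w(v)-m(w)\big).$$

Thus $w'\in U\cap\mathcal O$ and $M_{w'}\subset M_w$. Exchanging the roles of $w$ and $w'$ gives $M_{w'}=M_w$. By repeating this step, we see that $M_w$ is unchanged by any modification, within $\mathcal W$, of finitely many coordinates outside $\Lambda_0$.

Fix $u\in M_w$. Its support is infinite, since $m(w)<m_0(w)$. For $k\in\operatorname{supp}u\setminus\Lambda_0$, let $\hat w$ equal $w$ on $\Lambda_0$, equal $\gamma$ at $k$, and equal $1$ elsewhere. This weight is a limit of modifications of the above kind. Hence

$$\Phi_{\hat w}(v)\ge\Phi_{\hat w}(u) \tag{11}$$

for all $v\in L\cap\mathcal D$. Since $\hat w$ is bounded and $\mathcal D$ is dense in $\mathcal H^1$, (11) holds for all $v\in L\cap\mathcal H^1$.

We now use localization. The vectors $g^k=\varphi_k/\|\varphi_k\|^2$ satisfy $g^k_k=1$ and $\sum_{j\ne k}|g^k_j|\le\gamma-1$. They tend weakly to zero as $k\to\infty$, by the upper frame bound. Put

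$$d^k=g^k-\langle\ell,g^k\rangle u,\qquad v=u-t\operatorname{sgn}(u_k)\,d^k\in L\cap\mathcal H^1 .$$

Then $d^k_k\to1$, and

$$\sum_{j\ne k}\hat\omega_j|d^k_j|\le\gamma-1+\sum_{j\in\Lambda_0}\omega_j|g^k_j|+|\langle\ell,g^k\rangle|\,\Phi_w(u)=\gamma-1+o(1).$$

For large $k\in\operatorname{supp}u$, and then small $t>0$, we obtain

$$\Phi_{\hat w}(v)-\Phi_{\hat w}(u)\le t\big(-\gamma d^k_k+\gamma-1+o(1)\big)<0 .$$

This contradicts (11). ∎

We can now state the characterization.

**Theorem 5.2** *For a localized frame, the following statements are equivalent.*

1) *For every weight $w$, $\mathbb S_w$ is Newton differentiable on $\mathcal H$.*
2) *For every weight $w$, all values of $\mathbb S_w$ have finitely many nonzero frame coefficients.*
3) *The frame is finitary.*

*For an arbitrary frame, 2) and 3) are equivalent and imply 1).*

*Proof.* By Theorem 3.1, 3) implies 1) and 2). If 3) fails, take $w^0$ from Lemma 5.1 and $u\in M_{w^0}$. Then $u\notin\mathcal H^0$ and $u=\mathbb S_{w^0}(u+m(w^0)\ell)$, so 2) fails. If the frame is also localized, 1) fails by Theorem 5.1 and Lemma 2.2. ∎

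**Remark 5.1**

1. Localization cannot simply be omitted. Add the vectors $2^{-j}e_1$, $j\ge1$, to an orthonormal basis $\{e_j\}$. The resulting frame is not finitary. Yet $\mathbb S_w$ is ordinary soft shrinkage, possibly with an infinite threshold for $e_1$, so 1) holds.

2. The failure of (4) affects the method itself. Let (4) fail at $z^*$, and put $u^*=\mathbb S_w(z^*)$. Take $\beta=1$ and $F(u)=\frac14\|u-f\|^2$ with $f=2z^*-u^*$. Then $u^*$ minimizes (1). If $z=(u+f)/2\in\Omega_w$, the Newton step $u^+$ for (2) from $u$ satisfies
$$\big(I-\tfrac12\mathbb S_w'(z)\big)(u^+-u^*)=\mathbb S_w(z)-\mathbb S_w(z^*)-\mathbb S_w'(z)(z-z^*).$$
So the estimate $\|u^+-u^*\|=o(\|u-u^*\|)$ fails for this denoising problem.

## 6 Specific frames

We begin with two classes to which Theorem 3.2 applies for every weight.

**Example 6.1** Suppose that the coefficient sequences $\{u_k\}$, $u\in\mathcal H$, form a subspace of finite codimension $p$ in $\ell^2$. Then any $p+1$ indices carry a nonzero coefficient sequence, so the frame is finitary. This covers Riesz bases, also after adding finitely many vectors.

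**Example 6.2** Let a frame of $\ell^2(X)$ consist of multiples of vectors $e_x$ and $e_x\pm e_y$, where each $x\in X$ occurs finitely often. Given $u\ne0$, let $h(x)=\operatorname{sgn}u(x)$ where $|u(x)|$ is maximal, and $h(x)=0$ elsewhere. Then $h\in\mathcal H^0\setminus\{0\}$, and every coefficient that vanishes for $u$ also vanishes for $h$. So the frame is finitary.

This covers the fused lasso on graphs of bounded degree. It also covers the one-level undecimated Haar frame $\{(e_j\pm e_{j+1})/2\}$ of $\ell^2(\mathbb Z)$.

The next two classes are localized and not finitary.

**Example 6.3** Consider a tight frame of $\ell^2(\mathbb Z)$ formed by all shifts of finitely many nonzero finite filters. It is localized. By the reconstruction formula, $\mathcal H^0$ consists of the finite sequences. Suppose that one filter $g$ is supported in $\{0,\dots,p\}$ with $g(0)g(p)\ne0$, and that $\sum_jg(j)\zeta^j$ has a zero $\zeta$ off the unit circle. After a reflection, we may assume $|\zeta|<1$.

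Put $u(j)=\operatorname{Re}\zeta^j$ for $j\ge0$, and $u(j)=0$ for $j<0$. Then $u\in\mathcal H^1$, and $\langle u,g(\cdot-k)\rangle=0$ unless $-p\le k\le-1$. On the other hand, let $h\ne0$ be a finite sequence with first and last nonzero entries at $j_0\le j_1$. Then $\langle h,g(\cdot-k)\rangle\ne0$ for $k=j_0-p$ and for $k=j_1$. These two indices are at least $p$ apart, so $\operatorname{supp}h\not\subset\operatorname{supp}u$. Hence the frame is not finitary.

The Daubechies filters with $N$ vanishing moments have $N-1$ zeros off the unit circle [5, Chapter 6]. Thus, for $N\ge2$ and any finite number of levels, the undecimated Daubechies frame has a weight for which $\mathbb S_w$ is not Newton differentiable on $\mathcal H$.

**Example 6.4** Let $g_\lambda$ be the time-frequency shifts of a Gaussian along a lattice of density greater than one. We regard $L^2(\mathbb R;\mathbb C)$ as a real Hilbert space with the frame $\{g_\lambda,ig_\lambda\}$, so that real and imaginary parts are penalized separately. The Gram matrix has Gaussian decay, so the frame is localized.

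Every separated set of lower Beurling density greater than one generates a Gaussian Gabor frame [12, 17]. Deleting finitely many lattice points therefore leaves a frame, and $\mathcal H^0=\{0\}$. By Theorem 5.1, $\mathbb S_w$ fails to be Newton differentiable on $\mathcal H$ for all weights in $[1,\gamma+3)^\Lambda$ outside a meager set.

## 7 An example with constant weights

Theorem 5.1 does not exhibit its weight. Here is an explicit case, in which even local convergence is lost. Let $\mathcal H=\ell^2(\mathbb N_0)$, with the frame

$$\{e_j\}_{j\ge0}\cup\{e_j-2e_{j+1}\}_{j\ge0}$$

and the weight $w\equiv1$.

**Theorem 7.1** *For this frame, $\mathbb S_w$ is not Newton differentiable on $\mathcal H$. Moreover, there is a continuous, strongly convex, quadratic $F$ with the following property. For every $\beta>0$, Newton's method for (2) has cycles of length three in every neighborhood of the minimizer of (1). At each point of these cycles, $D$ is Gâteaux differentiable, and this derivative is the one used.*

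*Proof.* For $v\in\ell^1$, the frame coefficients add up to $2v(0)$. So

$$\Phi_1(v)=2v(0)+2\sum_k\max(0,-v_k).$$

The vectors $n^j=(e_{2j}-2e_{2j+1})/\sqrt5$ are orthonormal. Suppose that $v\in\ell^1$ has nonnegative frame coefficients, and that $\{t_j\}\in\ell^2$ satisfies $0\le t_j\le2\sqrt5$ and $t_j\langle v,n^j\rangle=0$. The formula for $\Phi_1$ then shows that

$$2e_0-\sum_jt_jn^j\in\partial\Phi_1(v). \tag{12}$$

Define $\bar u(2j)=2\cdot8^{-j}$ and $\bar u(2j+1)=8^{-j}$, so that $\bar u\perp n^j$. Let $\{\zeta_j\}\in\ell^2$ satisfy $-4\beta\le\zeta_j\le8^{-j}/4$. All frame coefficients of $\bar u+\sum_j\max(0,\zeta_j)n^j$, other than those along the $n^j$, are positive. Hence (12) gives

$$\mathbb S_{\beta w}\Big(2\beta e_0+\bar u+\sum_j\zeta_jn^j\Big)=\bar u+\sum_j\max(0,\zeta_j)\,n^j. \tag{13}$$

Suppose also that no $\zeta_j$ vanishes, and let $G$ be the orthogonal projection onto $\{n^j:\zeta_j<0\}^\perp$. For a finite sequence $h$ and small $t$, (12) shows that adding $th$ to the argument adds $tGh$ to the value. By density and Lipschitz continuity, $G$ is the Gâteaux derivative at this point.

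We use the cycling example of Curtis, Han and Robinson [4],

$$H=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad c=\begin{pmatrix}2\\1\\-3\end{pmatrix}.$$

The leading minors of $H$ are $4$, $11$ and $2$, so $H$ is positive definite. Put $x_j=\langle u,n^j\rangle$, $x^i=(x_{3i},x_{3i+1},x_{3i+2})$ and $\epsilon_i=10^{-3i-1}$. Let $\Pi$ be the projection onto the orthogonal complement of all $n^j$, and define

$$F(u)=\tfrac12\|\Pi(u-\bar u)\|^2-2u(0)+\sum_{i\ge0}\Big(\tfrac12\langle Hx^i,x^i\rangle-\epsilon_i\langle c,x^i\rangle\Big).$$

For $u=\bar u+\sum_jx_jn^j$, define $y_j$ blockwise by $y^i=Hx^i-\epsilon_ic$. Then $u-\beta F'(u)$ is the argument in (13) with $\zeta_j=x_j-\beta y_j$. Within the stated bounds on $\zeta_j$, we get

$$D(u)=\sum_j\min(x_j,\beta y_j)\,n^j .$$

Thus the minimizer $u^*$ has $x^i=\epsilon_i(\frac12,0,0)$ and $y^i=\epsilon_i(0,\frac32,\frac12)$ for all $i$. The Newton step sets $x_j=0$ where $x_j<\beta y_j$, and $y_j=0$ where $x_j>\beta y_j$.

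Now change a single block $i$ of $u^*$. The other blocks stay fixed under the iteration, while block $i$ runs cyclically through the following rows.

| $x^i/\epsilon_i$ | $y^i/\epsilon_i$ |
|---|---|
| $(0,\,0,\,0)$ | $(-2,\,-1,\,3)$ |
| $(13/11,\,-6/11,\,0)$ | $(0,\,0,\,-2/11)$ |
| $(-1/3,\,0,\,-2/3)$ | $(0,\,2/3,\,0)$ |

No $\zeta_j$ vanishes along this cycle. The bounds on $\zeta_j$ hold for large $i$, because $8^{3i}\epsilon_i\to0$. The cycle lies within $O(\epsilon_i)$ of $u^*$.

Finally, take $\beta=1$, $z^*=u^*-F'(u^*)$ and $z=z^*-\epsilon_in^{3i}$. By (13), $\mathbb S_w(z)-\mathbb S_w(z^*)=-\frac12\epsilon_in^{3i}$, whereas $\mathbb S_w'(z)n^{3i}=0$. So (4) fails at $z^*$, and Lemma 2.2 gives the first claim. ∎

## 8 Conclusion and future works

For localized frames, the shrinkage operator of (1) is Newton differentiable on $\mathcal H$ for every weight exactly when the frame is finitary. This is also exactly when all its values are sparse for every weight. In that case, the Newton and quasi-Newton iterations of [8, 13] keep their local convergence, with the coordinate projection replaced by $G_w$. The condition fails for undecimated Daubechies frames with at least two vanishing moments and for Gaussian Gabor frames.

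Two questions remain open here. For a single weight, sparsity is sufficient by Theorem 3.1, but we have no exact criterion. In particular, we do not know what happens for constant weights in Examples 6.3 and 6.4. It would also be useful to treat complex frames with the modulus as penalty, whose curvature is not covered by our arguments.
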